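# Total Recall in Sparse Associative Memories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Danforth (1991) obtained exact recall from a memory with a location at every address by writing each pattern once with the inverse of the activation rule. This report treats sparse memories.

Take the Kanerva model with $n$-bit addresses, random locations, and activation radius $\rho n$, where $0<\rho<1/2$. Store $T=2^{(\tau+o(1))n}$ distinct random addresses, where $1-h(\rho)<\tau<1$ and $h$ is the binary entropy. With high probability, $T+T^{1-c}$ locations give exact recall of arbitrary data, for some $c>0$. At any fixed load $t\in[1/2,1)$ patterns per location, error correction needs $n^{O(\log n)}$ epochs per bit of accuracy. Every single-step rule leaves a mean-square error of at least $t/(1+t)-o(1)$ on random data of unit variance.

This advantage disappears when cues have a fixed fraction $\delta\in(0,1/2)$ of wrong bits and the number of locations is exponential, with rate below $h(\tfrac12-\sqrt{\delta(1-\delta)})$. The least error on random patterns, over all fixed hidden layers with linear output and all learning rules, is then $t/(1+t)+o(1)$. Here the load $t$ is measured against an explicit spectral sum. A single-step rule attains this value.

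## 1.0 Introduction

This report concerns associative memories with far fewer locations than addresses. Danforth (1991) studied the opposite extreme, in which all $2^n$ locations are present. If the activation rule is invertible, one write with its inverse gives *total recall*. Iterative error correction, when it converges, reaches the same state. He left the sparse case open, and it raises three questions.

Does a sparse memory still have an *inverse*, and for how many patterns? Can a *single write* still replace error correction? Does the answer change when the memory must *generalize* from an inexact cue?

I answer these questions for random addresses and for memories whose size $M$ is exponential in $n$ but an exponentially small fraction of $2^n$.

The inverse survives almost to the limit $T=M$ set by counting unknowns. Suppose the activation radius is a fixed fraction of $n$ below one half, and an address activates exponentially many locations on average. Then the Kanerva model with $M=T+T^{1-c}$ random locations recalls $T$ arbitrary real data exactly, with high probability (Theorem 2).

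The single write does not survive. At load $t=T/M$ it loses, asymptotically, at least the fraction $t/(1+t)$ of the variance of random data (Theorem 1).

Noise restores the equivalence of the two kinds of learning. Let cues have $\delta n$ wrong bits, and let the growth rate of $M$ be below $h(\tfrac12-\sqrt{\delta(1-\delta)})$. Then no fixed hidden layer with linear output, however it is trained, has asymptotically smaller mean-square error than the best single-step memory (Theorem 3). This determines the capacity of such memories to within a factor $1+o(1)$.

### 1.1 An example with one location missing

Take two-bit addresses and activation radius one. Keep only the locations 00, 01 and 10, with contents $u,v,w$. Reading at 00, 01, 10 and 11 returns $u+v+w$, $u+v$, $u+w$ and $v+w$.

To store $A,B,C$ at 00, 01, 10 one needs
$$(u,v,w)=(B+C-A,\ A-C,\ A-B).$$
To store $A,B,D$ at 00, 01, 11 one needs
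$$(u,v,w)=(A-D,\ B+D-A,\ A-B).$$

Three locations hold three patterns in both cases. But $A$ is written with weights $(-1,1,1)$ in the first case and $(1,-1,1)$ in the second. The correct way to write a pattern now depends on which other addresses are stored.

### 1.2 Earlier work

Kanerva (1988), Keeler (1988) and Chou (1989) analyzed capacity under Kanerva's own single-step rule. The exponential scaling used here is Chou's. Prager and Fallside (1989) trained such a memory by error correction. Iatropoulos, Brea and Gerstner (2022) expect a capacity of order $M$ on grounds of dimension.

For matrices with independent subgaussian entries, the least singular value is well understood (Rudelson and Vershynin, 2009). The Kanerva matrix, however, derives its $TM$ entries from only $n(T+M)$ random bits. Matrix Chernoff bounds (Tropp, 2012) apply to it, but used directly they require $M/T$ to be at least of order $\log T$, which is of order $n$. Related results on random features include those of Mei, Misiakiewicz and Montanari (2022) for polynomially many samples, and of Becchetti, Russo and Skorupinski (2026) for random hyperplanes. I know of no earlier proof that $M/T\to1$ suffices in the Kanerva model.

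Recent capacity theories treat matrix memories with Gaussian embeddings (Barnfield et al., 2026) and Hebbian random features with exact cues (Zhang et al., 2026). Babadi and Sompolinsky (2014) study noisy cues for particular hidden layers. Kamath, Montasser and Srebro (2020) give squared-error lower bounds for arbitrary features under a fixed input distribution. In section 7.0 the distribution of cues depends on the stored addresses, and a learning rule may exploit this.

## 2.0 Overview

Section 3.0 fixes notation and quotes the tools.

Section 4.0 bounds the accuracy of single-step rules.

Section 5.0 constructs an approximate inverse of the Kanerva activation rule.

Section 6.0 uses it as a test function to invert the sparse memory.

Section 7.0 treats noisy cues and does not depend on sections 5.0 and 6.0.

Section 8.0 collects the results.

## 3.0 Notation

Addresses lie in $\Omega=\{0,1\}^n$ and are added modulo two. Write $|e|$ for Hamming weight, $\bar j=\min(j,n-j)$ and $D_j=\binom nj$. Logarithms and the entropy $h$ are binary.

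Functions on $\Omega$ have inner product $\langle f,g\rangle=E_z f(z)g(z)$, with $z$ uniform. The fraction of $\Omega$ lying in a set $Y$ is $\mu(Y)$. Put $u_x(z)=u(x+z)$ and $(u*f)(x)=\langle u_x,f\rangle$.

For a real vector, $|f|$ is its Euclidean length. For a matrix, $\|S\|$ and $\|S\|_F$ are the operator and Frobenius norms, $S[f]=f^{\mathsf T}Sf$, and $\preceq$ is the positive semidefinite order.

The positive constants $c,C$ depend only on the fixed parameters and may change from line to line. Asymptotic statements are for large $n$. "With high probability" means with probability tending to one.

### 3.1 Recall and storage

A memory has $M$ locations, each with a real activation function chosen independently of the stored patterns. The output $g(z)$ is the sum of the contents weighted by their activations at $z$. Thus $g$ ranges over a space $V$ of dimension at most $M$, which I call the *hidden layer*.

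A *learning rule* chooses $g\in V$ from the whole list of pairs $(x_i,y_i)$, $i\le T$. It is a *single-step rule* if
$$g=\sum_i y_i\,k(x_i,\cdot),\qquad k(x,\cdot)\in V, \qquad\text{(EQ 1)}$$
where $k$ may depend on $V$ and $T$ but not on the list. Data are scalars, since vector data can be treated one component at a time. *Random data* are independent of each other and of everything else, with mean zero and variance one.

### 3.2 Shell operators

Let $N_d$ average a function over the points at distance $d$. Its eigenfunctions are $\chi_v(z)=(-1)^{v\cdot z}$, and I write $\hat f(v)=\langle f,\chi_v\rangle$. The eigenvalue $\lambda_j(d)$ depends only on the *level* $j=|v|$. By Danforth's generating function,
$$\sum_d D_d\lambda_j(d)s^d=(1-s)^j(1+s)^{n-j}. \qquad\text{(EQ 2)}$$
One has $\lambda_j(d)=\lambda_d(j)$ and $\lambda_j(n-d)=(-1)^j\lambda_j(d)$. The average of $\chi_v(e)$ over level $j$ is $\lambda_j(|e|)$.

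Harrow, Kolla and Schulman (2014) prove, with an absolute constant $c$, that
$$|\lambda_j(d)|\le\exp(-c\,\bar j\,\bar d/n). \qquad\text{(EQ 3)}$$
Bonami's (1970) inequality states that $\sum_v\theta^{2|v|}\hat f(v)^2\le\|f\|_{1+\theta^2}^2$ for $0\le\theta\le1$. Apply it to $1_Y$ and to $1_Y$ times the parity function. When $\bar d/n$ is bounded below, (EQ 3) then gives
$$\|N_d1_Y\|^2\le2\mu(Y)^{1+c}. \qquad\text{(EQ 4)}$$

### 3.3 Sums of random matrices

Let $Z$ be a sum of independent positive semidefinite matrices of order at most $4^n$, each of norm at most $L$. By Tropp (2012, Corollary 3.3 and Lemma 5.8), both $E\operatorname{tr}e^{(Z-2EZ)/L}$ and $E\operatorname{tr}e^{(EZ/2-Z)/L}$ are at most $4^n$. Hence, with probability at least $1-2e^{-n}$,
$$\tfrac12EZ-3nL\,I\ \preceq\ Z\ \preceq\ 2EZ+3nL\,I. \qquad\text{(EQ 5)}$$
Also,
$$E\|Z\|\le2\|EZ\|+2nL. \qquad\text{(EQ 6)}$$

## 4.0 Single-step rules with exact cues

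Store random data at a uniformly random set of $T$ addresses. Regard $k$ in (EQ 1) as a $2^n\times2^n$ matrix. Let $k_0$ be its mean diagonal entry and put $\pi=(T-1)/(2^n-1)$. The mean-square error at a stored address is
$$1-2k_0+(1-\pi)E_xk(x,x)^2+\pi2^{-n}\|k\|_F^2 .$$
Since $k$ has rank at most $M$, we have $\|k\|_F^2\ge(\operatorname{tr}k)^2/M$. This is the argument of Welch (1974). The error is therefore at least $1-2k_0+k_0^2(1-\pi+\pi2^n/M)$. Minimizing over $k_0$ proves the following.

> **Theorem 1.** Store random data at a uniformly random set of $T$ addresses in a memory with $M\le2^n$ locations. Every single-step rule has mean-square error at least $s/(1+s)$, where
> $$s=\frac{(T-1)(2^n-M)}{M(2^n-1)} .$$

For $T\ge2$ the bound vanishes only in Danforth's case $M=2^n$. If $M=o(2^n)$, $T\to\infty$ and $T/M\to t$, it tends to $t/(1+t)$.

## 5.0 An approximate inverse of the Kanerva rule

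In the Kanerva model a location is active when it lies within distance $r$ of the input. Let $p$ be the fraction of $\Omega$ in a ball of radius $r$. Throughout sections 5.0 and 6.0,
$$r/n\to\rho\in(0,\tfrac12),\qquad T=2^{(\tau+o(1))n},\qquad 1-h(\rho)<\tau<1. \qquad\text{(EQ 7)}$$
Thus $p$, $1/(Tp)$ and $T/2^n$ are all at most $2^{-cn}$.

### 5.1 Spectrum

Let $a$ be the indicator of the ball about zero, divided by $\sqrt p$, so that $\|a\|=1$. Its exact inverse may fail to exist. In its place I use
$$b=(I-N_1^2)^n a,\qquad K=a*b,\qquad m=K(0)=\langle a,b\rangle. \qquad\text{(EQ 8)}$$

Put $t_j=1-2j/n$ and $\varphi_j=(1-t_j^2)^n$. Let $\omega_j$ be the squared norm of $a$ on level $j$. Then $\sum_j\omega_j=1$ and $\|b\|\le1$. For $|v|=j$,
$$\hat b(v)=\varphi_j\hat a(v),\qquad \hat K(v)=\frac{\varphi_j\omega_j}{D_j},\qquad K(e)=\sum_j\varphi_j\omega_j\lambda_j(|e|).$$
The bound $h(s)\ge4s(1-s)$ gives $D_j\ge2^{n(1-t_j^2)}/(n+1)$. Since $\varphi_j\le e^{-nt_j^2}$,
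$$\hat b(v)^2\le\hat K(v)\le(n+1)2^{-n}. \qquad\text{(EQ 9)}$$

By (EQ 2), $\omega_j=D_j\gamma_j^2/(4^np)$, where $\gamma_j$ is the coefficient of $s^r$ in $(1-s)^{j-1}(1+s)^{n-j}$. Choose a middle level as follows.

- For $n$ even, take $j=n/2$. The polynomial is $(1-s^2)^{n/2-1}(1+s)$.
- For $n$ odd and $r$ even, take $j=(n+1)/2$. The polynomial is $(1-s^2)^{(n-1)/2}$.
- For $n$ and $r$ odd, take $j=(n-1)/2$. The polynomial is $(1-s^2)^{(n-3)/2}(1+s)^2$.

In each case $|\gamma_j|\ge\binom{\lfloor n/2\rfloor-1}{\lfloor r/2\rfloor}$ and $\varphi_j\ge1/2$. Stirling's formula gives $\gamma_j^2\ge n^{-C}2^np$, so
$$n^{-C}\le m\le1. \qquad\text{(EQ 10)}$$

### 5.2 Radial dependence

Put $\sigma=\min(\rho,1-2\rho)/5$. With $t=\cos\theta$, the function $(1-t^2)^n=\sin^{2n}\theta$ has Fourier coefficient $\pm4^{-n}\binom{2n}{n+i}$ at frequency $2i$. Dropping the frequencies above $\sigma n$ leaves a polynomial in $t$ of degree at most $\sigma n$, with uniform error $2^{-cn}$.

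Such a polynomial in $N_1$ changes Hamming weights by at most $\sigma n$. The part of $a$ below weight $r-\sigma n$ has norm at most $2^{-cn}$. Hence *the part of $b$ outside the weights $[r-2\sigma n,\ r+\sigma n]$ has norm at most $2^{-cn}$*. Weights $d$ in this interval satisfy $\bar d\ge\rho n/2$ and $d<n-r$.

Let $u$ be either of the pointwise products $ab$ and $b^2$. Convolution with $u$ has the form $\sum_du_dN_d$ with $\sum_d|u_d|\le1$. The weights outside the interval contribute at most $2^{-cn}$ to this sum. By (EQ 4), whenever $\mu(Y)\le\zeta$,
$$\|u*1_Y\|^2\le C\zeta(\zeta^c+2^{-cn}). \qquad\text{(EQ 11)}$$
Taking $Y$ to be the ball shows that $\|b^2*a\|\le2^{-cn}$.

### 5.3 Restriction to random addresses

Let $X$ contain each point of $\Omega$ independently with probability $q$, where $T\le q2^n\le9T/8$. For a location $\xi$ define vectors in $\mathbb R^X$ by
$$\mathbf a(\xi)=(a_x(\xi))_{x\in X},\qquad \mathbf b(\xi)=(b_x(\xi))_{x\in X}.$$
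The matrix $H=E_\xi\,\mathbf b\mathbf a^{\mathsf T}$ has entries $K(x+x')$.

**Lemma 1.** *With high probability the following hold simultaneously for every location $\xi$ and every function $\psi$.*

1. $|\mathbf a(\xi)|^2\le2T$.
2. $\tfrac m2I\preceq H\preceq2mI$ *and* $E_\xi\,\mathbf b\mathbf b^{\mathsf T}\preceq H$.
3. $\sum_{x\ne x'\in X}\langle\psi,b_xa_{x'}\rangle^2\le2^{-cn}T\|\psi\|^2$.
4. $\sum_{x\in X}\langle\psi,b_xa_x\rangle^2\le3T\|(ab)*\psi\|^2+2^{-cn}T\|\psi\|^2$.

*Proof.* Part 1 follows from the scalar Chernoff bound and a union bound, because $Tp\ge2^{cn}$. Part 4 is (EQ 5) for the rank-one operators $(ab)_x\otimes(ab)_x$, whose norms are at most $1/p$.

Parts 2 and 3 use a standard decoupling (see Tropp, 2008). Split $\Omega$ at random into two classes. A pair $x\ne x'$ has $x$ in the first class and $x'$ in the second with probability $1/4$. Given the split, the two parts of $X$ are independent. Thus, at the cost of a factor four in expected norm, $x'$ may be taken to range over an independent copy $X'$ of $X$. This applies to principal submatrices of a matrix with zero diagonal, and to sums of positive semidefinite terms over distinct pairs.

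*Part 2.* The last inequality follows from $\hat b^2\le\hat K$.

Next, $K(e)=o(m)$ uniformly for $e\ne0$. Levels with $|t_j|>n^{-1/3}$ contribute at most $e^{-n^{1/3}}$. On the other levels $\lambda_j(d)\to0$ uniformly for $0<d<n$. This follows from (EQ 3) when $\bar d$ is large, and from $|\lambda_j(d)|=|t_j|^{\bar d}+o(1)$ when $\bar d$ is bounded. Finally, if $|e|=n$ then $a_e$ is supported on weights at least $n-r$, so $|K(e)|\le2^{-cn}$ by section 5.2.

Call two points *near* if their distance $d$ has $\bar d\le\sqrt n$. Each point has $2^{o(n)}$ near points. For a fixed integer $i>1/(1-\tau)$, the probability that some point is near $i$ members of $X$ is at most $2^n(q2^{o(n)})^i\to0$. So the near off-diagonal entries of $H$ form a matrix of norm $o(m)$.

Let $F$ be the $2^n\times2^n$ matrix with entry $K(x+x')$ on pairs that are not near, and zero elsewhere. Its entries are at most $2e^{-n^{1/3}}$ in absolute value, by (EQ 3) and the same division of levels. By (EQ 9) and the count of near points, $\|F\|\le2^{o(n)}$. Applying (EQ 6) to the rows gives
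$$E\|F_{XX'}\|^2\le2q\,E\|F_{\Omega X'}\|^2+2n\,E\max_x\sum_{x'\in X'}F_{xx'}^2 .$$
Apply (EQ 6) again to each term, viewing the maximum as the norm of a diagonal matrix. The result is at most $Cn^2(q\|F\|^2+\max F_{xx'}^2)=o(m^2)$. Hence $\|H-mI\|=o(m)$ with high probability.

*Part 3.* Put $Q_{xx'}=(b_xa_{x'})\otimes(b_xa_{x'})$. Apply (EQ 6) in $X$ and then in $X'$, viewing a maximum over $x$ as the norm of a block-diagonal matrix. The expected norm of $\sum_{x\ne x'}Q_{xx'}$ is at most
$$Cn^2\Big(T^2\|E_{x,x'}Q\|+T\max_{x'}\|E_xQ\|+T\max_x\|E_{x'}Q\|+\max\|Q\|\Big). \qquad\text{(EQ 12)}$$

By (EQ 9), $E_x\langle\psi a_{x'},b_x\rangle^2\le(n+1)2^{-n}\|\psi a_{x'}\|^2$. So the first two norms are at most $(n+1)2^{-n}$ and $(n+1)2^{-n}/p$. The fourth is at most $1/p$.

The operator $E_{x'}Q$ has kernel $b_x(z)\,(a*a)(z+z')\,b_x(z')$. Since $0\le a*a\le1$, its squared Hilbert–Schmidt norm is at most
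$$E_{z,z'}\,b(z)^2(a*a)(z+z')\,b(z')^2=\|b^2*a\|^2\le2^{-cn}.$$
Thus (EQ 12) is at most $2^{-cn}T$, and Markov's inequality finishes the proof. ∎

### 5.4 Deleting a small set of locations

The next lemma is an uncertainty principle, proved by a Frobenius norm estimate in the manner of Donoho and Stark (1989). The set $Y$ may depend on $X$.

**Lemma 2.** *Suppose $X$ satisfies Lemma 1 and $\mu(Y)\le\zeta$. On a subspace of $\mathbb R^X$ of codimension at most $n^CT\zeta(\zeta^c+2^{-cn})$,*
$$E_\xi\big[1_{\xi\notin Y}(f\cdot\mathbf a)^2\big]\ge\tfrac m{32}|f|^2 .$$

*Proof.* Let $H_Y=E_\xi\,1_Y\mathbf b\mathbf a^{\mathsf T}$. Parts 3 and 4 with (EQ 11) give $\|H_Y\|_F^2\le CT\zeta(\zeta^c+2^{-cn})$. By (EQ 10), the number of singular values of $H_Y$ above $m/4$ is within the stated bound. For $f$ orthogonal to the corresponding right singular vectors,
$$\tfrac m4|f|^2\le f^{\mathsf T}(H-H_Y)f=E_\xi\big[1_{\xi\notin Y}(f\cdot\mathbf b)(f\cdot\mathbf a)\big].$$
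Now use the Cauchy–Schwarz inequality and $E_\xi(f\cdot\mathbf b)^2\le2m|f|^2$. ∎

## 6.0 Inverse of the sparse Kanerva model

Let the locations $\xi_1,\dots,\xi_M$ be independent and uniform, with $M\ge(1+\Delta)T$. Assume $T^{-c_0}\le\Delta\le1$, where $c_0<1/2$ will be taken small. The other constants do not depend on $c_0$.

Choose $q=(1+\Delta/8)T/2^n$. Call $X$ *good* if it satisfies Lemma 1 and $T\le|X|\le(1+\Delta/4)T$. This holds with high probability.

The aim is to bound $\sum_j\mathbf a(\xi_j)\mathbf a(\xi_j)^{\mathsf T}$ from below. Most of the locations are used to make almost all of its eigenvalues large. The rest remove the exceptions.

### 6.1 Almost all eigenvalues

Let $S_1$ be the sum over the first $M_1=\lceil(1+\Delta/2)T\rceil$ locations. For $0<\ell\le1$ put
$$R=\ell T(S_1+\ell T I)^{-1}.$$
Then $0\preceq R\preceq I$, and $S_1$ has at most $2\operatorname{tr}R$ eigenvalues below $\ell T$.

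Consider the statistics $\Phi_v=\sum_{x\in X}\chi_v(x)R_{xx}$. Removing one location changes $R$ by a matrix of rank at most one and norm at most one. By the block inverse formula, so does removing one address, if the smaller matrix is padded with zeros. Either operation changes $\Phi_v$ by at most one. The Efron–Stein inequality gives
$$\operatorname{Var}\Phi_v\le q2^n+M_1\le CT. \qquad\text{(EQ 13)}$$
Translating all addresses and locations by $e$ preserves their joint law and multiplies $\Phi_v$ by $\chi_v(e)$. So $E\Phi_v=0$ for $v\ne0$, while $\Phi_0=\operatorname{tr}R$.

For a fresh uniform location $\xi$,
$$\mathbf b^{\mathsf T}R\mathbf a=m\operatorname{tr}R+\sum_{v\ne0}\widehat{ab}(v)\Phi_v\chi_v(\xi)+\sum_{x\ne x'}R_{xx'}b_x(\xi)a_{x'}(\xi).$$
The first sum has mean square at most $CT\|ab\|^2\le CT/p$. For good $X$, the dual form of part 3 bounds the mean square of the second by $2^{-cn}T\|R\|_F^2$, and $\|R\|_F^2\le2T$. Conditioning on $X$ being good at most doubles the mean of a nonnegative variable. Hence, conditional on that event and with probability at least $1-2^{-cn}$,
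$$|\mathbf b^{\mathsf T}R\mathbf a-m\operatorname{tr}R|\le2^{-cn}T,\qquad|\operatorname{tr}R-E\operatorname{tr}R|\le2^{-cn}T. \qquad\text{(EQ 14)}$$

Next comes the usual leave-one-out identity. Put $G=\mathbf a^{\mathsf T}R\mathbf a/(\ell T)$ and $S_+=S_1+\mathbf a\mathbf a^{\mathsf T}$. Then
$$\frac G{1+G}=\mathbf a^{\mathsf T}(S_++\ell TI)^{-1}\mathbf a .$$
The right side, summed over all $M_1+1$ exchangeable locations, is at most $|X|$. For good $X$ this gives $E[1/(1+G)\mid X]\ge\Delta/6$. So $G\le12/\Delta$ with conditional probability at least $\Delta/12$.

By part 2 and Markov's inequality, $\mathbf b^{\mathsf T}R\mathbf b\le100m\operatorname{tr}R/\Delta$ except with conditional probability $\Delta/50$. For small $c_0$, some outcome therefore satisfies both of these bounds and (EQ 14). For that outcome the Cauchy–Schwarz inequality gives
$$\big(m\operatorname{tr}R-2^{-cn}T\big)_+^2\le\frac{12\ell T}{\Delta}\cdot\frac{100m\operatorname{tr}R}{\Delta}.$$
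This bounds $\operatorname{tr}R$ for that outcome, and so bounds $E\operatorname{tr}R$ by (EQ 14). By (EQ 10) and (EQ 13), with high probability,
$$\#\{\text{eigenvalues of }S_1\text{ below }\ell T\}\le n^C\big(\ell/\Delta^2+2^{-cn}\big)T. \qquad\text{(EQ 15)}$$

### 6.2 The remaining eigenvalues

Fix a good $X$ and put $\eta=\Delta/n$. The unused locations supply any $O(\log n)$ batches of $B=\lfloor\eta T\rfloor$ locations each. Let $Z$ denote the sum of $\mathbf a\mathbf a^{\mathsf T}$ over one batch.

By part 1, the lower bound in (EQ 5) for $S_1$, and the upper bound for $Z$, we have with high probability
$$E_\xi\,\mathbf a\mathbf a^{\mathsf T}\preceq C(S_1/T+nI),\qquad Z\preceq C(S_1+nTI)\quad\text{for every batch}. \qquad\text{(EQ 16)}$$

Let $S\succeq S_1$ be the sum accumulated so far. Let $W$ be the span of its eigenvectors with eigenvalues below $\ell T$, where $\ell\le1$. Suppose $\dim W=\beta T>0$. I show that one more batch greatly reduces $\beta$.

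Choose $C_1$ so that $3n\eta^{C_1}\le\eta m/256$. With $P_W$ the projection onto $W$, put
$$Y=\{\xi:|P_W\mathbf a(\xi)|^2>\eta^{C_1}T\}.$$
By (EQ 16), $E_\xi|P_W\mathbf a|^2\le Cn\beta T$, so $\mu(Y)\le\eta^{-C}\beta$.

Let $W'$ be the intersection of $W$ with the subspace of Lemma 2. Since $\beta\ge2^{-n}$, we have $2^{-cn}\le\beta^c$. The codimension of $W'$ in $W$ is therefore at most $\eta^{-C_2}\beta^{1+c_2}T$, for constants $C_2,c_2>0$.

Apply (EQ 5) to the new batch, compressed to $W'$ and with the locations in $Y$ discarded. Except with probability $2e^{-n}$,
$$Z[f]\ge\big(Bm/64-3n\eta^{C_1}T\big)|f|^2\ge\eta^CT|f|^2\qquad(f\in W').$$

Now take $f=f_1+f_2$ with $f_1\in W^\perp$ and $f_2\in W'$. Since $W$ is a spectral subspace of $S$,
$$S[f]\ge S[f_1]\ge\ell T|f_1|^2 .$$
By (EQ 16), $Z[f_1]\le(Cn/\ell)S[f]$. Consequently
$$\eta^CT|f_2|^2\le Z[f_2]\le2Z[f]+2Z[f_1]\le(Cn/\ell)\,(S+Z)[f].$$
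So $(S+Z)[f]\ge\eta^{C_3}\ell T|f|^2$ on $W^\perp\oplus W'$. By the minimax principle, one batch makes the replacement
$$\ell\ \to\ \eta^{C_3}\ell,\qquad\beta\ \to\ \text{at most }\eta^{-C_2}\beta^{1+c_2}. \qquad\text{(EQ 17)}$$

Put $C_4=1+2C_2/c_2$. If $\beta\le\eta^{C_4}$, the new value of $\beta$ is at most $\beta^{1+c_2/2}$. By (EQ 15), this condition holds at the start if $\ell=\eta^{C}$ with $C$ large and $c_0$ is small enough.

After $O(\log n)$ batches $\beta<2^{-n}$, which forces $\beta=0$. The least eigenvalue is then at least $\eta^{C\log n}T$.

Finally, choose $T$ members of $X$ uniformly. They form a uniformly random $T$-subset of $\Omega$, and passing to a principal submatrix cannot lower the least eigenvalue. Multiplying by $p$ undoes the normalization of $a$ and completes the proof of the following theorem.

> **Theorem 2.** Assume (EQ 7). There are $c,C>0$, depending only on $\rho$ and $\tau$, with the following property. Let $T^{-c}\le\Delta\le1$ and $M\ge(1+\Delta)T$. Choose a uniformly random set of $T$ addresses and, independently, $M$ independent uniform locations. Let $A$ be their $T\times M$ Kanerva activation matrix. With high probability,
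> $$\boxed{AA^{\mathsf T}\succeq Tp\,(\Delta/n)^{C\log n}\,I.}$$
> In particular, every assignment of real data to these addresses can be recalled exactly.

The restrictions have a purpose. With $M<T$ the rank is too small. With $\tau<1-h(\rho)$ and $M\le2T$, most addresses activate no location. The conclusion can also fail at $\rho=1/2$. For $n$ odd, $r=(n-1)/2$ and $\tau>1/2$, the addresses include two complementary pairs with high probability, and each pair of rows sums to the all-ones vector.

### 6.3 Convergence of error correction

Suppose also that $M\le2T$. Start with empty contents $w=0$. At each step choose a stored address uniformly, read it, and divide the error equally among its active locations. This is the randomized Kaczmarz method, and the following calculation is that of Strohmer and Vershynin (2009).

With high probability no address activates more than $4Tp$ locations. Let $w^*$ be the shortest solution of $Aw=y$. The difference $w-w^*$ stays in the row space of $A$, and each step projects it orthogonally to one row. Thus
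$$E|w_{\rm new}-w^*|^2\le|w-w^*|^2-\frac{|A(w-w^*)|^2}{4T^2p}\le\Big(1-\frac{(\Delta/n)^{C\log n}}{4T}\Big)|w-w^*|^2 .$$

Theorem 2 bounds $|w^*|/|y|$, and $\|A\|^2\le TM$. The logarithms of both bounds are polynomial in $n$. Hence, for every $y$ and every $i\ge1$,
$$E|Aw-y|^2\le2^{-i}|y|^2\quad\text{after }i\,(n/\Delta)^{C\log n}\text{ epochs of }T\text{ steps}. \qquad\text{(EQ 18)}$$

## 7.0 Noisy cues

Now let the hidden layer $V$ be arbitrary. The addresses $x_i$ are independent and uniform, and the data are random. A cue for pattern $i$ is a uniform point at distance exactly $d$ from $x_i$. The *error* is the mean of $(g(z)-y_i)^2$ over the stored list, the index $i$ and the cue $z$.

Write $N=N_d$ and $\lambda_j=\lambda_j(d)$, and define
$$\Lambda(s)=\max\Big\{\sum_v\lambda_{|v|}^2\theta_v:\ 0\le\theta_v\le1,\ \sum_v\theta_v\le s\Big\}. \qquad\text{(EQ 19)}$$
This function is concave and nondecreasing. The number $\Lambda=\Lambda(M)$ is the sum of the $M$ largest squared eigenvalues of $N$. With exact cues it would equal $M$.

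Throughout this section,
$$d/n\to\delta\in(0,\tfrac12),\quad M=2^{(h(\kappa)+o(1))n},\quad 0<\kappa<\kappa_0=\tfrac12-\sqrt{\delta(1-\delta)},\quad T/\Lambda\to t\in(0,\infty). \qquad\text{(EQ 20)}$$
The rate $h(\kappa_0)$ is the first linear programming bound of McEliece, Rodemich, Rumsey and Welch (1977).

### 7.1 Growth of the spectral sum

For $0<s\le\kappa_0$, let $z(s)$ be the smaller root of $(1-s)z^2-(1-2\delta)z+s=0$. Put
$$\Gamma(s)=2\big[\delta\log(1-z)+(1-\delta)\log(1+z)-s\log z\big]-h(s),\qquad\Gamma(0)=0 .$$
The known asymptotics of Krawtchouk polynomials (Kalai and Linial, 1995; Ismail and Simeonov, 1998) say that $D_j\lambda_j^2=2^{(\Gamma(s)+o(1))n}$ when $\bar j/n\to s\in(0,\kappa_0)$.

For $\bar j=o(n)$ we have $D_j\lambda_j^2\le2^{o(n)}$. For every $j$, Parseval's identity gives $D_j\lambda_j^2\le2^n/D_d$. Substituting $z^2=\kappa_0/(1-\kappa_0)$ shows that the exponent of this bound, $1-h(\delta)$, equals $\Gamma(\kappa_0)$.

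The bracket is stationary in $z$. The other root is $z_+=s/((1-s)z)$, and $z<z_+<1$ for $s<\kappa_0$. So
$$\Gamma'=\log(z_+/z)>0,\qquad(\Gamma-h)'=2\log z_+<0 .$$
Since $\Lambda$ is within a factor $n+1$ of $\max_j\min(D_j,M)\lambda_j^2$, it follows that $\Lambda=2^{(\Gamma(\kappa)+o(1))n}$. It also follows that for each small $c>0$ there is $c'>0$ with
$$\Lambda(2^{-cn}M)\le2^{-c'n}\Lambda,\qquad2^{-cn}\Lambda(2^{cn}nM)\le2^{-c'n}\Lambda. \qquad\text{(EQ 21)}$$

### 7.2 A single-step rule

Take as activation functions the $M$ functions $\chi_v$ with the largest $\lambda_{|v|}^2$. Use whole levels, except for a uniformly random subset of the last level. Set
$$k(x,z)=\frac1{\Lambda+T}\sum_{v\text{ chosen}}\lambda_{|v|}\chi_v(x)\chi_v(z). \qquad\text{(EQ 22)}$$
At distance $d$ the sum has mean $\Lambda$. Only the last level fluctuates, so its variance is at most $\Lambda$. For independent $x$ and $z$ its mean square is $\Lambda$. The error is therefore at most
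$$1-\frac{2\Lambda}{\Lambda+T}+\frac{\Lambda^2+T\Lambda}{(\Lambda+T)^2}=\frac T{\Lambda+T},$$
and some fixed subset does at least as well as this average. The rest of the section shows that no memory does asymptotically better.

### 7.3 Removing peaks from the hidden layer

Let $1-\mathcal F(V)$ be the least error attainable with $V$. Form the direct sum of the $L^2$ spaces of the $T$ shells. Let $y$ be the element equal to $y_i$ on shell $i$, and let $\Pi_V$ project onto the restrictions of functions in $V$. Then $\mathcal F(V)=E\|\Pi_Vy\|^2/T$.

Activation functions may be enormous at a few points. Cohen et al. (2015, Lemma 1) prove that for any matrix with $M$ columns and any $\alpha>0$, one can multiply at most $M/\alpha$ rows by numbers in $[0,1]$ so that all leverage scores become at most $\alpha$.

Take $\alpha=nM/2^n$. We obtain $w:\Omega\to[0,1]$, equal to one outside a fraction $1/n$ of $\Omega$, such that an orthonormal basis $u_1,u_2,\dots$ of $U=wV$ satisfies
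$$\sum_iu_i(z)^2\le nM\quad\text{for all }z. \qquad\text{(EQ 23)}$$
For $g\in V$ we have $\langle y,g\rangle=\langle y,wg\rangle+\langle(1-w)y,g\rangle$ and $\|wg\|\le\|g\|$. Hence $\|\Pi_Vy\|\le\|\Pi_Uy\|+\|(1-w)y\|$, and
$$\sqrt{\mathcal F(V)}\le\sqrt{\mathcal F(U)}+n^{-1/2}. \qquad\text{(EQ 24)}$$

Define the matrix $G_x=(N(u_iu_j)(x))_{ij}$ and the vector $m_x=(Nu_i(x))_i$. Then $E_xG_x=I$ and $m_xm_x^{\mathsf T}\preceq G_x$. Least squares and symmetry among the patterns give
$$\mathcal F(U)=E\ m_{x_1}^{\mathsf T}\Big(\sum_{i\le T}G_{x_i}\Big)^{+}m_{x_1}, \qquad\text{(EQ 25)}$$
where $+$ denotes the pseudoinverse. The quantity averaged is at most one.

### 7.4 Three moment bounds

**Lemma 3.** *There is $\gamma>0$, independent of $V$, such that for every subspace $W\subseteq U$,*
$$E_x|P_Wm_x|^2\le\Lambda(\dim W),\qquad E_xG_x^2\preceq n\Lambda I,\qquad E_x\|P_WG_xP_W\|_F^2\le2^{-\gamma n}\Lambda\dim W .$$

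*Proof.* Let $f_i$ be an orthonormal basis of $W$. The first quantity is $\sum_v\lambda_{|v|}^2\sum_i\hat f_i(v)^2$. The inner sums are at most one and total $\dim W$, so (EQ 19) applies.

For a unit vector $g\in U$,
$$E_x|G_xg|^2=\sum_v\lambda_{|v|}^2\sum_i\langle u_i,g\chi_v\rangle^2 .$$
The inner sums are at most one. Their total is $\sum_i\|u_ig\|^2\le nM$ by (EQ 23). This gives the bound $\Lambda(nM)\le n\Lambda$.

For the third bound, put $J(z,z')=\sum_if_i(z)f_i(z')$. Draw $(z,z')$ with density $J^2/\dim W$ relative to the uniform law, and let $e=z+z'$. The quantity to be bounded is $\dim W\cdot\sum_v\lambda_{|v|}^2\theta_v$, where
$$\theta_v=\frac1{\dim W}\sum_{i,j}\langle f_if_j,\chi_v\rangle^2=E\chi_v(e)\in[0,1].$$
By (EQ 23), $J(z,z')^2\le nM\,J(z,z)$. So $e$ has density at most $nM$. Its density at zero is $\sum_v\theta_v$, which is therefore at most $nM$.

Because $nM\le2^{(1-c)n}$, the weight of $e$ lies in $[c'n,(1-c')n]$ except with exponentially small probability. The average of $\theta_v$ over level $j$ is $E\lambda_j(|e|)$. By (EQ 3) it is at most $2^{-cn}$ whenever $\bar j\ge\kappa n/2$.

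These levels contribute at most $2^{-cn}\Lambda(2^{cn}nM)$. The other levels have total dimension at most $2^{-cn}M$ and contribute at most $\Lambda(2^{-cn}M)$. Now use (EQ 21). ∎

### 7.5 No function escapes the other patterns

Error correction could gain by using a function that is large on one shell and nearly zero on all the others. To exclude this, put $S=\sum_{i\ge2}G_{x_i}$. I show that, with high probability,
$$S\succeq n^{-C}T\,I. \qquad\text{(EQ 26)}$$

Let $\tilde G_x$ be $G_x$ with its eigenvalues capped at $L=n\Lambda$. Since $(s-L)_+\le s^2/(4L)$, Lemma 3 gives $\tfrac34I\preceq E\tilde G_x\preceq I$.

From $x_2,\dots,x_T$ form $j_0=\lceil4/\gamma\rceil$ disjoint batches of size $B=\lfloor(T-1)/j_0\rfloor$. Let $Z_j\preceq S$ be the sum of $\tilde G_x$ over batch $j$. By (EQ 5), $\|Z_j\|\le n^3B$ for all $j$ with high probability.

Start with $W_0=U$. Compress $Z_j$ to $W_{j-1}$, and split that space into the spectral subspace $W_j$ below $B/2$ and its orthogonal complement $U_j$. On $W_j$ the form $Z_j-EZ_j$ is at most $-B/4$. By independence and Lemma 3,
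$$E[\dim W_j\mid W_{j-1}]\le\frac{16}{B^2}\cdot B\,2^{-\gamma n}\Lambda\dim W_{j-1}\le2^{-\gamma n/2}\dim W_{j-1}.$$
Here I used that $0\preceq\tilde G_x\preceq G_x$ implies the corresponding inequality between Frobenius norms of compressions. So $W_{j_0}=0$ with high probability.

Write $g=\sum_jg_j$ with $g_j\in U_j$, and put $g_{<j}=\sum_{i<j}g_i$. The later components lie in $W_j$, so they have no cross term with $g_j$ under $Z_j$. Therefore
$$\tfrac B2|g_j|^2-n^3B|g_j||g_{<j}|\le g_j^{\mathsf T}Z_jg\le|g_j|\sqrt{n^3B\,S[g]} .$$
With $s=\sqrt{S[g]/(n^3B)}$, this says $|g_j|\le2n^3(|g_{<j}|+s)$. By induction $|g|\le(1+2n^3)^{j_0}s$, which proves (EQ 26).

### 7.6 The exact constant

Let $W$ now be the spectral subspace of $S$ below $(1-1/n)T$. Lemma 3, applied to all of $U$, gives $E\|S-(T-1)I\|_F^2\le2^{-\gamma n}T\Lambda M$. Hence $E\dim W\le2^{-\gamma n/2}M$.

The space $W$ is independent of $x_1$. By Lemma 3, concavity and (EQ 21),
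$$E|P_Wm_{x_1}|^2\le\Lambda(E\dim W)\le2^{-cn}\Lambda .$$

Put $Q=m_{x_1}^{\mathsf T}S^{-1}m_{x_1}$ when (EQ 26) holds, and $Q=0$ otherwise. Then
$$EQ\le\frac{\Lambda}{(1-1/n)T}+\frac{n^C2^{-cn}\Lambda}{T}=\frac1t+o(1).$$
Since $G_{x_1}\succeq m_{x_1}m_{x_1}^{\mathsf T}$, the quantity averaged in (EQ 25) is at most $Q/(1+Q)$ when (EQ 26) holds. Jensen's inequality gives $\mathcal F(U)\le1/(1+t)+o(1)$, uniformly in $V$. Together with (EQ 24) and section 7.2, this proves the last theorem.

> **Theorem 3.** Assume (EQ 20), with independent uniform addresses, random data, and cues at distance exactly $d$. Over all hidden layers of dimension at most $M$ chosen independently of the patterns, and all learning rules,
> $$\boxed{\text{least mean-square error}=\frac{T}{T+\Lambda(M)}+o(1).}$$
> The single-step rule (EQ 22) attains this value.

The formula (EQ 25) holds for any hidden layer and shows that the least error does not decrease with $T$. For fixed $0<\varepsilon<1$, the largest number of patterns that can be stored with error $\varepsilon$ is therefore
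$$\Big(\frac{\varepsilon}{1-\varepsilon}+o(1)\Big)\Lambda(M).$$

## 8.0 Summary and conclusions

The limiting mean-square errors on random data are as follows.

| Cue | Load $t$ | Single-step rules | Unrestricted learning |
|---|---|---|---|
| Exact, under (EQ 7) | $T/M<1$ | at least $t/(1+t)$ for every hidden layer | $0$ in the Kanerva model |
| Distance $\delta n$, under (EQ 20) | $T/\Lambda(M)$ | $t/(1+t)$ for the best hidden layer | $t/(1+t)$ for the best hidden layer |

Danforth's dense memory has both total recall and single-step learning. In a sparse memory these properties separate. Total recall persists up to one pattern per location, apart from a shortfall of order $M^{1-c}$, but each write must depend on the other stored addresses.

With noisy cues the comparison changes. Each stored pattern constrains the output on a whole shell, and together the shells act almost like the whole space. Too little freedom remains to cancel interference, so the best single write is asymptotically optimal.

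Several cases are not settled here. Theorem 2 does not reach $M=T$ or memories of subexponential size. I do not know whether its factor $(\Delta/n)^{C\log n}$ can be replaced by a constant when $\Delta$ is fixed. Theorem 3 concerns the sums, which Danforth takes as the output of the memory. It does not cover thresholded output, repeated reading, or locations moved in response to the data.

## 9.0 References

1. Babadi, B. and H. Sompolinsky (2014). Sparseness and expansion in sensory representations. *Neuron* 83:1213–1226.
2. Barnfield, N., J. Kim, E. Nichani, J. D. Lee and Y. M. Lu (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
3. Becchetti, L., M. Russo and R. Skorupinski (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.
4. Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20:335–402.
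5. Chou, P. A. (1989). The capacity of the Kanerva associative memory. *IEEE Trans. Inform. Theory* 35:281–298.
6. Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *Proc. ITCS*. arXiv:1408.5099.
7. Danforth, D. G. (1991). Total Recall in Distributive Associative Memories. RIACS Technical Report 91.03.
8. Donoho, D. L. and P. B. Stark (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49:906–931.
9. Harrow, A. W., A. Kolla and L. J. Schulman (2014). Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. *Theory of Computing* 10:55–75.
10. Iatropoulos, G., J. Brea and W. Gerstner (2022). Kernel memory networks: a unifying framework for memory modeling. arXiv:2208.09416.
11. Ismail, M. E. H. and P. Simeonov (1998). Strong asymptotics for Krawtchouk polynomials. *J. Comput. Appl. Math.* 100:121–144.
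12. Kalai, G. and N. Linial (1995). On the distance distribution of codes. *IEEE Trans. Inform. Theory* 41:1467–1472.
13. Kamath, P., O. Montasser and N. Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. arXiv:2003.04180.
14. Kanerva, P. (1988). *Sparse Distributed Memory.* Cambridge, MA: MIT Press.
15. Keeler, J. D. (1988). Comparison between Kanerva's SDM and Hopfield-type neural networks. *Cognitive Science* 12:299–329.
16. McEliece, R. J., E. R. Rodemich, H. Rumsey and L. R. Welch (1977). New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inform. Theory* 23:157–166.
17. Mei, S., T. Misiakiewicz and A. Montanari (2022). Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.* 59:3–84.
18. Prager, R. W. and F. Fallside (1989). The modified Kanerva model for automatic speech recognition. *Computer Speech and Language* 3:61–81.
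19. Rudelson, M. and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62:1707–1739.
20. Strohmer, T. and R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15:262–278.
21. Tropp, J. A. (2008). Norms of random submatrices and sparse approximation. *C. R. Math.* 346:1271–1274.
22. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12:389–434.
23. Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20:397–399.
24. Zhang, J., D. Zhang, P. Charatpangoon, B. Menon, M. E. MacDonald, W. Qiu and A. Ganesh (2026). A geometry-based capacity theory for finite-feature associative memory. arXiv:2610.09056.
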